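# A Globally Convergent Local Learning Algorithm for the Blind Separation of Arbitrary Non-Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a single-layer network with local learning rules which separates independent sources of arbitrary non-Gaussian distributions with finite 16th moments. Skewness and kurtosis may have either sign or vanish, and the mixtures are not whitened. A fixed random gate gives every non-Gaussian source a non-zero skewness, so that the quadratic function $f(x)=x^2$ serves for all of them. It is proved that the on-line algorithm converges with probability one, from every initial state, to a separating solution. Each neuron extracts a different source, Gaussian sources are rejected, and surplus neurons fall silent. If each non-Gaussian source has a non-negligible cumulant of bounded order, polynomially many samples suffice.

**Key Words:** blind source separation, skewness, local learning rules, BCM rule, global convergence.

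## 1 Introduction

In blind source separation, independent signals have to be restored from an unknown linear mixture. This is possible in principle whenever the sources are non-Gaussian [7]. The aim of the neural approach, which began with Jutten and Herault [13], is a network that does it on line, with each synapse using only locally available signals. Ideally the network should need neither a good initial state nor a model of the source distributions.

Published results meet this aim in part. The stability of the Herault-Jutten rule has been analysed for two sources [18]. The natural gradient and EASI rules [1, 5] are not local, and no fixed analytic nonlinearity makes the former work for all sources [19]. The local rule in [11] uses a model of the source densities. The one in [2] needs distinct kurtoses, and its guarantee concerns the optimum of an objective rather than the learning process. Global stability is known for an averaged local network that learns a principal subspace [17]. Polynomial bounds are known for an on-line fourth-order method on whitened data [8], and for a batch method which needs only a non-zero cumulant of bounded order [9].

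Choi, Liu and Cichocki [6] found that skewed sources are special: a quadratic nonlinearity, together with decorrelation, singles out the separating solutions whatever the signs of the skewness. They did not prove convergence. They named the need for skewness as the main drawback of their method and asked how small it may be.

In this paper we show that the sources need no skewness at all, because it can be created. We then give a local quadratic network that is globally convergent on skewed inputs. Together these give one local algorithm for all non-Gaussian sources with enough moments. It runs in polynomial time under the same type of cumulant condition as the batch method [9].

Several ingredients have precedents. With one neuron, our rule is a noisy form of the BCM rule [3, 10], whose relation to skewness and tensor decomposition is studied in [4, 16]. Penalties on output correlations appear in [20]. The gate combines characterization of the normal law by regression [14] with the use of the characteristic function away from the origin [9, 21]. Testing a Hessian at a largest entry is used in [12] for a different function, and escape from strict saddles by noise is analysed in [8].

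## 2 Neural Network Model and Learning Algorithm

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the Hadamard product. The observations are $\mathbf x(t)=\mathbf A\mathbf s(t)$, under the following assumptions.

**A1:** $\mathbf A$ is an invertible real $n\times n$ matrix.

**A2:** The vectors $\mathbf s(t)$ are i.i.d. in time and have independent components.

**A3:** Each source has zero mean, unit variance and a finite 16th moment. The number $n_0\ge1$ of non-Gaussian sources is unknown.

The observations are read in disjoint blocks of three. From each block, form

$$\mathbf z=\frac{\mathbf x^{(1)}-2\mathbf x^{(2)}+\mathbf x^{(3)}}{\sqrt6},\qquad \bar{\mathbf x}=\mathbf x^{(1)}+\mathbf x^{(2)}+\mathbf x^{(3)}.$$

One gating unit enables learning for this block with probability

$$\omega=\tfrac12+\tfrac14e^{-\tau|\bar{\mathbf x}|^2}\cos(\sigma\boldsymbol\xi^T\bar{\mathbf x}+\vartheta).\tag{1}$$

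Here $\sigma,\tau>0$. The standard Gaussian vector $\boldsymbol\xi$ and the uniform phase $\vartheta$ are drawn once, independently, and then kept fixed. Let $\mathbf z_0,\mathbf z_1,\dots$ be the vectors $\mathbf z$ of the enabled blocks.

The network has any number $m\ge1$ of neurons, feedforward weights $\mathbf W\in\mathbb R^{m\times n}$, and lateral weights $\mathbf M\in\mathbb R^{m\times m}$. With $\mathbf y_t=\mathbf W_t\mathbf z_t$, the learning algorithm is

$$\mathbf W_{t+1}=\Pi\big[\mathbf W_t+\eta_t(\mathbf y_t\circ\mathbf y_t-\mathbf M_t\mathbf y_t+\boldsymbol\nu_t)\mathbf z_t^T\big],\tag{2}$$

$$\mathbf M_{t+1}=\mathbf M_t+\mu(\mathbf y_t\mathbf y_t^T-\mathbf M_t).\tag{3}$$

The rate $\mu\in(0,1]$ is arbitrary, and the entries of $\boldsymbol\nu_t$ are independent uniform signs. The map $\Pi$ rescales each row longer than $R$ to length $R$. Thus the weights stay in the set $\mathcal W$ of matrices whose rows have length at most $R$. The initial state $\mathbf W_0\in\mathcal W$, $\mathbf M_0$ is arbitrary, and the recovered signals are $\mathbf W\mathbf x(t)$.

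Each synapse uses only its presynaptic signal, quantities of its own postsynaptic neuron, and the common gate bit. The lateral current $\mathbf M\mathbf y$ acts on learning and not on the output.

For the time bound only, we also assume:

**A4:** For some integer $r\ge3$ and some $N\ge2$, each non-Gaussian source has a cumulant of order between $3$ and $r$ with modulus at least $1/N$. Moreover $m$, $n$, $R$, $1/\mu$, $|\mathbf M_0|$, $\|\mathbf A\|$, $\|\mathbf A^{-1}\|$ and all $E|s_j|^{\max(16,r+1)}$ are at most $N$.

We do not keep the network of [6], because absence of spurious equilibria does not force it to separate. For $n=2$ its averaged equations are

$$\dot{\mathbf W}=\eta\,\boldsymbol\Phi(\mathbf G)\mathbf W,\qquad \dot u=\gamma C_{21}.$$

Here $\mathbf G=(\mathbf I+u\mathbf e_2\mathbf e_1^T)^{-1}\mathbf W\mathbf A$, $C_{ij}=E\{y_iy_j^2\}$ and $\boldsymbol\Phi=\mathbf I-\mathbf G\mathbf G^T+\mathbf C-\mathbf C^T$. For skewnesses $k_1>k_2>0$, the rotation with $\tan\theta=(k_1+k_2)/(k_1-k_2)$ is a nondegenerate zero of $\boldsymbol\Phi$. So for small $\gamma/\eta$, a nearby $\mathbf G$ solves $\eta\boldsymbol\Phi=\gamma C_{21}\mathbf e_2\mathbf e_1^T$. This constant $\mathbf G$, with $u=\gamma C_{21}t$, gives a trajectory whose outputs stay mixed forever.

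## 3 Analysis of the Algorithm

We first show that the gate produces inputs with the following property, and then analyse (2) and (3) for all such inputs.

**(S)** The inputs $\mathbf z_t=\mathbf B\mathbf u_t$ are i.i.d., $\mathbf B$ is invertible, $E\{\mathbf u\mathbf u^T\}=\mathbf I$ and $E|\mathbf u|^{16}<\infty$. Moreover $E\{u_iu_ju_l\}=0$ unless $i=j=l$, and $k_j:=E\{u_j^3\}\ge0$.

The components of $\mathbf u$ need not be independent or centred.

Below, $C$ denotes a positive constant bounded by a fixed power of $N$, $c$ denotes the reciprocal of such a constant, and $O(\cdot)$ hides a factor $C$. Their values may change from line to line. The exponents are absolute, except in Lemma 1 and Theorem 2, where they depend on $r$.

### 3.1 Creating Skewness

**Lemma 1** *Assume A1 through A3.*

*i) For every $(\boldsymbol\xi,\vartheta)$, (S) holds with $\mathbf B=\mathbf A\boldsymbol\Lambda$, where $\boldsymbol\Lambda$ is diagonal, $\frac13\le\Lambda_{jj}^2\le3$, and $k_j\le68E|s_j|^3$.*

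*ii) For almost every $(\boldsymbol\xi,\vartheta)$, $k_j>0$ if and only if $s_j$ is non-Gaussian.*

*iii) Assume also A4, $\sigma\le c$ and $\tau=\sigma^r$. With probability at least $1-1/(2N)$, $k_j\ge c\sigma^{r-3}$ for all non-Gaussian $s_j$.*

**Proof of Lemma 1:** Write $\mathbf z=\mathbf A\mathbf d$ and $\bar{\mathbf x}=\mathbf A\bar{\mathbf s}$. Expectations in this proof are taken before gating. Gating multiplies the law by $\omega/E\omega$, which is a function of $\bar{\mathbf s}$ with values in $[\frac13,3]$.

i) The pairs $(d_j,\bar s_j)$ are independent, and $E\{d_j\mid\bar s_j\}=0$ because the three samples are exchangeable. Hence a product of components of $\mathbf d$ in which some index occurs exactly once has zero mean after gating. This covers all off-diagonal second and third moments.

Take $\Lambda_{jj}^2=E\{\omega d_j^2\}/E\omega$, with the sign of $\Lambda_{jj}$ chosen so that

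$$k_j=\frac{E\{\omega d_j^3\}}{\Lambda_{jj}^3E\omega}\ge0.$$

The bounds follow from $Ed_j^2=1$ and $E|d_j|^3\le(4/\sqrt6)^3E|s_j|^3$.

ii) If $s_j$ is Gaussian, then $d_j$ is symmetric and independent of $\bar{\mathbf s}$, so $k_j=0$. In general,

$$E\{\omega d_j^3\}=\tfrac12Ed_j^3+\tfrac14\operatorname{Re}\big(e^{\mathrm i\vartheta}\psi_j(\boldsymbol\xi)\big),\qquad \psi_j(\boldsymbol\xi)=E\{d_j^3e^{-\tau|\bar{\mathbf x}|^2+\mathrm i\sigma\boldsymbol\xi^T\bar{\mathbf x}}\}.\tag{4}$$

Let $\varphi_j$ be the characteristic function of $s_j$. For $|\theta|\le1$ we have $|\varphi_j(\theta)-1|\le\frac12$, and expanding the cube gives

$$E\{d_j^3e^{\mathrm i\theta\bar s_j}\}=-\frac{\mathrm i}{\sqrt6}\,\varphi_j(\theta)^3(\log\varphi_j)'''(\theta).\tag{5}$$

The function $\psi_j$ is entire because $\tau>0$. If it vanishes identically, uniqueness of Fourier transforms gives $E\{d_j^3\mid\bar{\mathbf s}\}=0$. Then (5) gives $\varphi_j(\theta)=e^{-\theta^2/2}$ near zero, so $s_j$ has Gaussian moments and is Gaussian.

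For a non-Gaussian source, therefore, $\psi_j(\boldsymbol\xi)\ne0$ almost everywhere. For such $\boldsymbol\xi$, $E\{\omega d_j^3\}$ vanishes for at most two phases.

iii) Put $\boldsymbol\theta=\mathbf A^T\boldsymbol\xi$. Each $\theta_j$ is Gaussian with standard deviation in $[1/N,N]$. For $|\theta_j|\le C$, Taylor's formula gives

$$(\log\varphi_j)'''(\sigma\theta_j)=P_j(\theta_j)+O(\sigma^{r-2}).$$

The polynomial $P_j$ has degree at most $r-3$. If $s_j$ is non-Gaussian, A4 shows that one of its coefficients has modulus at least $c\sigma^{r-3}$. Every coefficient is at most the leading one times $\prod(1+|w|)$ in modulus, the product being over the roots $w$. Hence

$$|P_j(\theta_j)|\ge c\sigma^{r-3}\prod_w\frac{|\theta_j-w|}{1+|w|}.$$

With probability at least $1-1/(4N)$, all $|\theta_j|\le C$ and all these distances $|\theta_j-w|$ are at least $c$. Each factor is then at least $c$.

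Replacing $\tau$ by zero changes $\psi_j$ by $O(\tau)$. It turns $\psi_j$ into (5), evaluated at $\sigma\theta_j$, multiplied by $\prod_{l\ne j}\varphi_l(\sigma\theta_l)^3$. For $\sigma\le c$ we have $\prod_l|\varphi_l(\sigma\theta_l)|^3\ge\frac12$, and so $|\psi_j|\ge c\sigma^{r-3}$.

Finally, the cosine of a uniform phase falls in a given interval of length $2\epsilon$ with probability at most $\sqrt\epsilon$. The claim follows from (4) and a union bound. □

### 3.2 Stable Equilibria

From here through Theorem 1 we assume only (S) and

$$R\ge(1+\max_jk_j)\|\mathbf B^{-1}\|.\tag{6}$$

In this part $N\ge2$ is any upper bound for $m$, $n$, $R$, $1/\mu$, $|\mathbf M_0|$, $\|\mathbf B\|$, $\|\mathbf B^{-1}\|$, $E|\mathbf u|^{16}$, and all $1/k_j$ with $k_j>0$.

Put $\mathbf G=\mathbf W\mathbf B$, $\mathbf K=\operatorname{diag}(k_j)$ and

$$F(\mathbf W)=J(\mathbf G)=\tfrac13\sum_{i,j}k_jg_{ij}^3-\tfrac14|\mathbf G\mathbf G^T|^2.$$

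Then $\nabla F=\nabla J\,\mathbf B^T$, and

$$\nabla J=(\mathbf G\circ\mathbf G)\mathbf K-\mathbf G\mathbf G^T\mathbf G,\tag{7}$$

$$\nabla^2J[\boldsymbol\Delta,\boldsymbol\Delta]=2\sum_{i,j}k_jg_{ij}\Delta_{ij}^2-|\mathbf G\boldsymbol\Delta^T|^2-|\mathbf G^T\boldsymbol\Delta|^2-\operatorname{tr}\big[(\mathbf G\boldsymbol\Delta^T)^2\big].\tag{8}$$

A *matching* is a matrix whose non-zero entries lie in distinct rows and distinct columns, the entry in column $j$ being $k_j$. It is *complete* if no further entry can be added. We use the same names for the corresponding $\mathbf W$. We call $\mathbf G$ *$\epsilon$-stable* if $|\nabla J|\le\epsilon$ and $\nabla^2J\preceq\epsilon\mathbf I$.

**Lemma 2** *For every $\delta\ge c$ there is $\epsilon\ge c$ such that each $\epsilon$-stable $\mathbf G\in\mathcal W\mathbf B$ lies within $\delta$ of a matching.*

**Proof of Lemma 2:** We may assume $|\mathbf G|\ge\delta/2$, since zero is a matching. We isolate one entry and then use induction.

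*Step 1: the largest weighted entry.* Put $\lambda_{hl}=k_lg_{hl}$, let $\lambda=\lambda_{ij}$ be the largest of these numbers, and write $g=g_{ij}$. Pairing (7) with $\mathbf G$ gives

$$\lambda|\mathbf G|^2\ge|\mathbf G|^4/n-\epsilon|\mathbf G|.$$

So for small $\epsilon$ we have $\lambda\ge c$, $k_j>0$ and $g\ge c$.

Let $\mathbf p$ be row $i$ and $\mathbf q$ be column $j$, both written as column vectors. Put $\mathbf S=\mathbf G\mathbf G^T$ and

$$\rho=|\mathbf p|^2=g^2+a,\qquad\gamma=|\mathbf q|^2=g^2+b,$$

$$\alpha=\sum_{h\ne i}S_{hi}^2,\qquad\beta=\sum_{l\ne j}(\mathbf G^T\mathbf G)_{lj}^2.$$

Thus $|\mathbf G\mathbf p|^2=\rho^2+\alpha$. Entry $(i,j)$ of (7), and row $i$ of (7) paired with $\mathbf p$, give

$$\mathbf q^T\mathbf G\mathbf p=\lambda g+O(\epsilon),\qquad\sum_l\lambda_{il}p_l^2=\rho^2+\alpha+O(\epsilon).\tag{9}$$

By maximality of $\lambda$,

$$0\le\sum_l(\lambda-\lambda_{il})p_l^2=\rho(\lambda-\rho)-\alpha+O(\epsilon).\tag{10}$$

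Hence $\lambda-\rho\ge-C\epsilon$. The same argument for column $j$ gives $\lambda-\gamma\ge-C\epsilon$.

*Step 2: stability forces decorrelation.* Let $\mathbf d=\rho\mathbf e_j-g\mathbf p$. Then $\mathbf d\perp\mathbf p$ and $|\mathbf d|^2=\rho a$. By (9), up to $O(\epsilon)$,

$$\sum_l\lambda_{il}d_l^2=\lambda\rho^2-2\lambda\rho g^2+g^2(\rho^2+\alpha),$$

$$|\mathbf G\mathbf d|^2=\rho^2\gamma-2\lambda\rho g^2+g^2(\rho^2+\alpha).$$

In the direction $\mathbf e_i\mathbf d^T$, the form (8) equals $2\sum_l\lambda_{il}d_l^2-|\mathbf G\mathbf d|^2-\rho^2a$, which is

$$2a\rho(\lambda-\rho)+\rho^2(a-b)+g^2\alpha+O(\epsilon).\tag{11}$$

The transposed computation, in the direction $(\gamma\mathbf e_i-g\mathbf q)\mathbf e_j^T$, gives

$$2b\gamma(\lambda-\gamma)+\gamma^2(b-a)+g^2\beta+O(\epsilon).\tag{12}$$

Both values are at most $C\epsilon$. Divide (11) by $\rho^2$ and (12) by $\gamma^2$, and add. The terms $a-b$ and $b-a$ cancel, and Step 1 leaves $\alpha+\beta\le C\epsilon$.

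*Step 3: decorrelation and positivity force separation.* This step is a quantitative form of the argument in [6, Lemma 1].

We have $\mathbf q^T\mathbf G\mathbf p=g\rho+O(\sqrt\alpha)$, so (9) gives $\rho=\lambda+O(\sqrt\epsilon)$. Likewise $\gamma=\lambda+O(\sqrt\epsilon)$. By (10), $\lambda_{il}<0$ implies $p_l^2\le C\sqrt\epsilon$. Thus $\lambda_{il}\ge-C\epsilon^{1/4}$ for all $l$.

For $h\ne i$, pair row $h$ of (7) with $\mathbf p$:

$$\lambda g_{hj}^2-C\epsilon^{1/4}\le\sum_l\lambda_{il}g_{hl}^2=(\mathbf S^2)_{hi}+O(\epsilon)=O(\sqrt\epsilon).$$

It follows that $b$, and then $a=b+\rho-\gamma$, are $O(\epsilon^{1/4})$. Since $k_jg=\lambda$, we also get $g=k_j+O(\epsilon^{1/4})$.

*Step 4: errors do not accumulate.* Write $\mathbf G=\mathbf G_0+\boldsymbol\Delta$, where $\boldsymbol\Delta$ consists of the entries of row $i$ and column $j$ other than $g$. Then $\langle\nabla J(\mathbf G_0),\boldsymbol\Delta\rangle=0$, and the first sum in (8) vanishes at $\mathbf G_0$. The trace in (8) is bounded in modulus by each of the two squared norms. Consequently

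$$\epsilon|\boldsymbol\Delta|\ge-\langle\nabla J(\mathbf G),\boldsymbol\Delta\rangle\ge\tfrac12g^2|\boldsymbol\Delta|^2-C|\boldsymbol\Delta|^3.$$

Since $|\boldsymbol\Delta|^2=a+b$ is small by Step 3, this gives $|\boldsymbol\Delta|\le C\epsilon$.

Delete row $i$ and column $j$. The gradient and Hessian of the smaller problem differ from the corresponding restrictions of (7) and (8) by $O(|\boldsymbol\Delta|^2)$. So the remaining matrix is $(\epsilon+C\epsilon^2)$-stable.

Repeat until the remaining matrix is empty or has norm below $\delta/2$. There are at most $n$ rounds, so for $\epsilon\le c$ every matrix encountered is $2\epsilon$-stable. The distance from $\mathbf G$ to the resulting matching is at most $\delta/2+C\epsilon^{1/4}$, which is at most $\delta$ for a suitable $\epsilon\ge c$. □

Incomplete matchings are degenerate saddles, and the Hessian does not detect them. For example, the one-neuron flow $\dot g=kg^2-g^3$ converges to zero from every $g<0$. The next lemma shows that near such a point the flow crosses a family of surfaces in one direction only.

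**Lemma 3** *There are $\delta_0\ge c$ and $C_*\le C$ with the following property. For a matching $\mathbf G^*=\mathbf W^*\mathbf B$, let $\mathbf E$ be the zero-one matrix marking the positions where an entry could be added, and put*

$$U(\mathbf W)=\langle\mathbf E\mathbf B^{-1},\mathbf W-\mathbf W^*\rangle-\tfrac12C_*|\mathbf W-\mathbf W^*|^2.$$

*Then, for $|\mathbf W-\mathbf W^*|\le\delta_0$,*

$$\langle\nabla U,\nabla F\rangle\ge c|\mathbf W-\mathbf W^*|^4.\tag{13}$$

**Proof of Lemma 3:** Reorder so that the non-zero entries of $\mathbf G^*$ are diagonal. Write $\mathbf G-\mathbf G^*=\boldsymbol\Delta+\mathbf Z$, where $\mathbf Z$ is the part whose row and column are both unused. Let $\mathbf Z_1$ be the part of $\mathbf Z$ marked by $\mathbf E$.

By (8), $-\nabla^2J(\mathbf G^*)[\boldsymbol\Delta,\boldsymbol\Delta]$ is the sum of the following terms:

- $k_i^2\Delta_{ii}^2$, for used $i$;
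- $k_i^2\Delta_{il}^2$ and $k_i^2\Delta_{hi}^2$, for used $i$, unused columns $l$ and unused rows $h$;
- $(k_i^2+k_j^2)(\Delta_{ij}^2+\Delta_{ji}^2)+2k_ik_j\Delta_{ij}\Delta_{ji}$, for used $i<j$.

This sum is at least $c|\boldsymbol\Delta|^2$. Since $\nabla J(\mathbf G^*+\mathbf Z)$ is supported on the unused block, integration along $\boldsymbol\Delta$ gives $\langle\nabla J(\mathbf G),\boldsymbol\Delta\rangle\le-c|\boldsymbol\Delta|^2$ for small $\delta_0$.

The unused block of $\nabla J(\mathbf G)$ is $(\mathbf Z\circ\mathbf Z)\mathbf K-\mathbf Z\mathbf Z^T\mathbf Z+O(|\boldsymbol\Delta|^2)$. Therefore

$$-\langle\nabla J,\mathbf G-\mathbf G^*\rangle\ge c|\boldsymbol\Delta|^2+|\mathbf Z|^4/n-C|\mathbf Z_1|^3,$$

$$\langle\nabla J,\mathbf E\rangle\ge c|\mathbf Z_1|^2-C|\mathbf Z|^4-C|\boldsymbol\Delta|^2.$$

For the second line we used $|\mathbf Z\mathbf Z^T\mathbf Z_1|\le|\mathbf Z|^2|\mathbf Z_1|$ and Young's inequality.

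Now $\langle\nabla U,\nabla F\rangle$ is $C_*$ times the first left-hand side plus the second. Choose $C_*$ large, and then $\delta_0$ small enough to absorb the cubic term. The result is at least $|\boldsymbol\Delta|^2+|\mathbf Z|^4$, which proves (13). □

### 3.3 A Global Lyapunov Function

By (6), matchings are at distance at least $1/N$ from the boundary of $\mathcal W$. Decrease $\delta_0$ so that their $\delta_0$-balls are disjoint and $\delta_0\le N^{-2}$. Put $\delta=\delta_0/2$, and let $\mathcal U$ be the union of the closed $\delta$-balls around the complete matchings.

If row $\mathbf w_i$ has length $R$, the corresponding row $\mathbf g_i$ has length at least $1+\max_jk_j$. Hence

$$\langle\nabla F,\mathbf e_i\mathbf w_i^T\rangle\le(\max_jk_j)|\mathbf g_i|^3-|\mathbf g_i|^4\le-1.\tag{14}$$

**Lemma 4** *Let $C_0=3+\max_{\mathcal W}\|\nabla^2F\|$. For every $L$ with $1\le L\le C$ there are a number $\epsilon_2\in[c,1/(2R)]$ and a function $V$ on $\mathbb R^{m\times n}$, bounded by $C$ together with its first three derivatives, such that on $\mathcal W$:*

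*i) $\langle\nabla V,\nabla F\rangle\ge\frac12|\nabla F|^2$ and $|\nabla V-\nabla F|\le1/R$;*

*ii) if $|\nabla F|\le\epsilon_2$, then $\nabla^2V\succeq-C_0\mathbf I+L\,1_{\{\mathbf W\notin\mathcal U\}}\,\mathbf e\otimes\mathbf e$ for some unit direction $\mathbf e=\mathbf e(\mathbf W)$.*

**Proof of Lemma 4:** We take $V=F+V_1+V_2$, smoothly cut off outside a neighbourhood of $\mathcal W$. Fix a smooth nondecreasing function $h$ with $h(x)=x$ on $[-1,1]$ and $h'=0$ outside $[-2,2]$.

*Strict saddles.* Write $\mathbf H=\nabla^2F$. By Lemma 2 there is $\epsilon_1\ge c$ such that $|\nabla F|\le\epsilon_1$ and $\mathbf H\preceq\epsilon_1\mathbf I$ place $\mathbf W$ within $\delta$ of a matching.

Choose a smooth function $\chi$ with values in $[0,1]$, supported in $[0,C]$, equal to one on $[\epsilon_1,C_0]$, and with its first five derivatives bounded by $C$. The first three derivatives of $\chi(\mathbf H)$ with respect to $\mathbf W$ are $O(1)$ on the region we use. Indeed $\chi(\mathbf H)=\int\hat\chi(s)e^{\mathrm is\mathbf H}ds$, and the $l$th derivative of $e^{\mathrm is\mathbf H}$ in $\mathbf H$ has norm at most $|s|^l$.

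Put $\mathbf v=\chi(\mathbf H)\nabla F$. Its derivative in the direction $\nabla F$ is $\mathbf H\mathbf v+O(|\nabla F|^2)$, and $\langle\mathbf v,\mathbf H\mathbf v\rangle\ge0$. Define

$$V_1=L\epsilon_1^{-2}\theta_1^2\,h(|\mathbf v|^2/\theta_1^2).$$

Its gradient vanishes unless $|\mathbf v|\le\sqrt2\theta_1$, so

$$|\nabla V_1|\le C\theta_1,\qquad\langle\nabla V_1,\nabla F\rangle\ge-C\theta_1|\nabla F|^2.$$

Choose $\theta_1\ge c$ so that $C\theta_1\le\min(\frac14,\frac1{2R})$. Where $|\nabla F|<\theta_1$ we have $V_1=L\epsilon_1^{-2}|\mathbf v|^2$, and hence

$$\nabla^2V_1=2L\epsilon_1^{-2}(\chi(\mathbf H)\mathbf H)^2+O(|\nabla F|).\tag{15}$$

*Incomplete matchings.* In the $\delta_0$-ball around each incomplete matching $\mathbf W^*$, put

$$V_2=\theta_2^3\,\phi\,\exp h(U/\theta_2^2),$$

and put $V_2=0$ elsewhere. Here $\phi\ge0$ is a smooth cutoff supported in that ball and equal to one on the $\delta$-ball.

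We have $|\nabla V_2|\le C\theta_2$. By (13), the term of $\langle\nabla V_2,\nabla F\rangle$ containing $\nabla U$ is nonnegative. Also by (13), $|\nabla F|\ge c$ wherever $\nabla\phi\ne0$. Thus $\langle\nabla V_2,\nabla F\rangle\ge-C\theta_2^3|\nabla F|^2$. Finally, $|\nabla U(\mathbf W^*)|\ge1/N$ and

$$\nabla^2V_2(\mathbf W^*)=\theta_2^{-1}\nabla U\otimes\nabla U+\theta_2\nabla^2U.$$

A sufficiently small $\theta_2\ge c$ therefore gives both i) and $\nabla^2V_2(\mathbf W^*)\succeq L\mathbf e\otimes\mathbf e-\mathbf I$.

*Choice of $\epsilon_2$.* Take $\epsilon_2\ge c$ below $\epsilon_1$, $\theta_1$ and $1/(2R)$, and so small that $|\nabla F|\le\epsilon_2$ has two further consequences. The error in (15) is at most one. In the ball around an incomplete $\mathbf W^*$, $\nabla^2V_2$ is within one of its value at $\mathbf W^*$. The latter can be arranged because (13) gives $|\mathbf W-\mathbf W^*|^4\le C|\nabla F|$ there.

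Then $|\nabla F|\le\epsilon_2$ implies $\nabla^2V\succeq-C_0\mathbf I$. If also $\mathbf W\notin\mathcal U$, either $\mathbf H$ has an eigenvalue above $\epsilon_1$, or $\mathbf W$ is within $\delta$ of an incomplete matching. The additional term in ii) comes from $V_1$ in the first case and from $V_2$ in the second. □

### 3.4 Convergence

**Theorem 1** *Assume (S) and (6). From every initial state, the algorithm (2), (3) has the following properties.*

*i) If $\eta_t=(t+1)^{-1/2}$, then $\mathbf W_t\mathbf B$ converges to a complete matching with probability one.*

*ii) There is an absolute exponent $a$ such that, if $\eta_t=\eta\le N^{-a}$ and $t\ge N^a\eta^{-2}$, then $\mathbf W_t\mathbf B$ is within $1/N$ of a complete matching with probability at least $1-1/N$.*

**Proof of Theorem 1:** Both schedules satisfy $0\le\eta_t-\eta_{t+1}\le\eta_t^2\le1$.

*Step 1: the lag of the lateral weights.* Put $\boldsymbol\Gamma=\mathbf B\mathbf B^T$, $\mathbf S_t=\mathbf W_t\boldsymbol\Gamma\mathbf W_t^T$ and $\zeta_t=1+|\mathbf M_t|+|\mathbf z_t|^2$. Since (3) is a convex combination, Minkowski's inequality gives $E\zeta_t^8\le C$ for all $t$. As in the perturbed test function method [15], set

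$$\mathbf X_t=\mathbf W_t-\frac{\eta_t}\mu(\mathbf M_t-\mathbf S_t)\mathbf W_t\boldsymbol\Gamma.$$

Then $\mathbf Y_t:=\mathbf X_{t+1}-\mathbf X_t=\eta_t\mathbf D_t+\mathbf p_t+\mathbf r_t$, where $\mathbf p_t$ is the displacement caused by $\Pi$ and

$$\mathbf D_t=(\mathbf y_t\circ\mathbf y_t-\mathbf M_t\mathbf y_t+\boldsymbol\nu_t)\mathbf z_t^T-(\mathbf y_t\mathbf y_t^T-\mathbf M_t)\mathbf W_t\boldsymbol\Gamma,$$

$$\mathbf r_t=\mu^{-1}\big[\eta_t(\mathbf M_{t+1}-\mathbf S_t)\mathbf W_t-\eta_{t+1}(\mathbf M_{t+1}-\mathbf S_{t+1})\mathbf W_{t+1}\big]\boldsymbol\Gamma.$$

Let $E_t$ denote expectation given the past. By (S) and the independence of $\boldsymbol\nu_t$, for every unit direction $\mathbf e$ determined by the past,

$$E_t\mathbf D_t=\nabla F(\mathbf W_t),\qquad E_t\langle\mathbf e,\mathbf D_t\rangle^2\ge|\mathbf e\mathbf B|^2\ge N^{-2}.\tag{16}$$

We now drop the index $t$ where possible. The definitions give

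$$|\mathbf W_{t+1}-\mathbf W_t|+\eta|\mathbf D|+|\mathbf p|+|\mathbf r|\le C\eta\zeta^2,\qquad|\mathbf r|\le C\eta^2\zeta^3,\qquad|\mathbf X-\mathbf W|\le C\eta\zeta.$$

If $\mathbf W_t$ is at distance at least $c$ from the boundary, then $\mathbf p\ne0$ forces $\eta\zeta^2\ge c$. In that case

$$|\mathbf p|\le C(\eta\zeta^2)^l,\qquad l=2,3.\tag{17}$$

For any function $V$ whose first three derivatives are bounded by $C$, Taylor's formula gives

$$\begin{aligned}V(\mathbf X_{t+1})-V(\mathbf X_t)={}&\eta\langle\nabla V(\mathbf X_t),\mathbf D-\nabla F\rangle+\langle\nabla V,\eta\nabla F+\mathbf p+\mathbf r\rangle\\&+\nabla^2V[\mathbf X-\mathbf W,\eta\nabla F+\mathbf p+\mathbf r]\\&+\tfrac12\nabla^2V[\mathbf Y,\mathbf Y]+O(\eta^3\zeta^6).\end{aligned}\tag{18}$$

Derivatives without an argument are taken at $\mathbf W_t$. The first term has conditional mean zero. Call the sum of the other terms $Q_t$.

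*Step 2: most of the time is spent in $\mathcal U$.* Take $V$ from Lemma 4.

Suppose first that $|\nabla F|>\epsilon_2$. Each non-zero row of $\mathbf p$ is a negative multiple of the corresponding row of $\mathbf W_{t+1}$, which has length $R$. By (14) and Lemma 4 i), $\langle\nabla V(\mathbf W_{t+1}),\mathbf p\rangle\ge0$. Using Young's inequality, we get

$$Q_t\ge\tfrac12\eta\epsilon_2^2-C\eta^2\zeta^4-C\eta^3\zeta^6\ge L\eta^2-C\eta^3\zeta^8.$$

Suppose next that $|\nabla F|\le\epsilon_2$. By (14), $|\nabla F|\ge1/R$ on the boundary, so $\mathbf W_t$ is at distance at least $c$ from it and (17) applies. The term $\nabla^2V[\mathbf X-\mathbf W,\eta\nabla F]$ has modulus at most $\frac12\eta|\nabla F|^2+C\eta^3\zeta^2$. Also $|\nabla V|\le2/R$. Therefore

$$Q_t\ge\tfrac12\eta^2\nabla^2V[\mathbf D,\mathbf D]-\tfrac2R|\mathbf r|-C\eta^3\zeta^6.$$

Combining the two cases with Lemma 4 ii) and (16) gives

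$$E\{V(\mathbf X_{t+1})-V(\mathbf X_t)\}\ge\eta_t^2\Big(\frac L{2N^2}P(\mathbf W_t\notin\mathcal U)-C_1\Big)-C\eta_t^3.$$

Here $C_1\le C$ is a bound for $\frac12C_0E|\mathbf D|^2+2E|\mathbf r|/(R\eta^2)$, so it does not depend on $L$. Take $C_1\ge1$, choose $L=8N^3C_1$, and sum. Since $V$ is bounded, on every finite interval of times

$$\sum_t\eta_t^2\Big(P(\mathbf W_t\notin\mathcal U)-\frac1{4N}\Big)\le C\Big(1+\sum_t\eta_t^3\Big).\tag{19}$$

*Step 3: escape is unlikely.* On the event $\mathbf W_{t_0}\in\mathcal U$, let $\mathbf W^*$ be the nearby complete matching. Put $v=(|\mathbf W-\mathbf W^*|^2-\delta^2)_+$, and apply (18) to $V=v^4$, cut off outside a neighbourhood of $\mathcal W$.

While $|\mathbf W_t-\mathbf W^*|\le2\delta$, (17) holds and $v\le1$. Inequality (13), now with $\mathbf E=0$, gives $\langle\nabla V,\nabla F\rangle\le-cv^3$. Also $|\nabla V|+\|\nabla^2V\|\le Cv^2\le Cv^{3/2}$. Thus

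$$Q_t\le-c\eta v^3+C\eta^2\zeta^4v^{3/2}+C\eta^3\zeta^6\le C\eta^3\zeta^8.$$

Stop at time $t_1$ or at the first exit from the $2\delta$-ball, whichever comes first, and put $\Sigma=\sum_{t=t_0}^{t_1}\eta_t^3$. We have $V(\mathbf W_{t_0})=0$, and $V(\mathbf W_t)\ge\delta^8$ at an exit. Replacing $\mathbf X$ by $\mathbf W$ at the two endpoints costs at most $CE\max_t\eta_t\zeta_t\le C\Sigma^{1/3}$. Optional stopping bounds the exit probability by $C(\Sigma+\Sigma^{1/3})$. Since a probability is at most one,

$$P\big(\mathbf W_{t_0}\in\mathcal U,\text{ and an exit occurs by time }t_1\big)\le C\Sigma^{1/3}.\tag{20}$$

*Step 4: conclusion.* For ii), apply (19) to the $T=\lceil8NC\eta^{-2}\rceil$ times preceding $t$, with $C$ as in (19). If $a$ is large enough, one of these times $t_0$ satisfies $P(\mathbf W_{t_0}\notin\mathcal U)\le1/(2N)$. The bound (20) with $t_1=t$ is $O(\eta^{1/3})$, which is also at most $1/(2N)$ for large $a$. Since $2\delta\|\mathbf B\|\le1/N$, this proves ii).

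For i), we have $\sum\eta_t^2=\infty$ and $\sum\eta_t^3<\infty$. By (19), $P(\mathbf W_{t_0}\notin\mathcal U)\le1/(2N)$ for arbitrarily large $t_0$. Let $t_1\to\infty$ in (20). With probability at least $1-1/N$, the sequence $\mathbf W_t\mathbf B$ eventually stays within $1/N$ of one complete matching. The algorithm does not depend on $N$, and there are finitely many matchings. Letting $N\to\infty$ proves i). □

We return to the gated network. Call an $m\times n$ matrix *separating* if it has exactly $\min(m,n_0)$ non-zero entries, lying in distinct rows and in the columns of distinct non-Gaussian sources. When $m=n=n_0$, this is a permutation matrix times an invertible diagonal matrix.

**Theorem 2 (Main Theorem)** *Assume A1 through A3, and let $R\ge120\|\mathbf A^{-1}\|\max_jE|s_j|^3$. From every initial state, the network (1), (2), (3) has the following properties.*

*i) For any $\sigma,\tau>0$ and $\eta_t=(t+1)^{-1/2}$, the matrix $\mathbf W_t\mathbf A$ converges to a separating matrix with probability one.*

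*ii) Assume also A4. There are exponents $a_1,a_2,a_3$, depending only on $r$, such that the following holds for $\sigma=N^{-a_1}$, $\tau=\sigma^r$, $\eta_t=N^{-a_2}$ and each $t\ge N^{a_3}$. With probability at least $1-1/N$, some separating matrix $\mathbf P$ satisfies*

$$|\mathbf W_t\mathbf A-\mathbf P|\le\frac1N\min\{|P_{ij}|:P_{ij}\ne0\}.$$

*Each update uses at most 12 observations on average.*

**Proof of Main Theorem:** Condition on $(\boldsymbol\xi,\vartheta)$. By Lemma 1 i), (S) holds. So does (6), because $E|s_j|^3\ge1$ and $69\sqrt3<120$. By Lemma 1 ii), almost surely $\mathbf G^*\boldsymbol\Lambda^{-1}$ is separating for every complete matching $\mathbf G^*$. Since $\mathbf W_t\mathbf A=\mathbf W_t\mathbf B\boldsymbol\Lambda^{-1}$, part i) follows from Theorem 1 i).

For ii), choose $a_1$ so that Lemma 1 iii) applies. With probability at least $1-1/(2N)$, all non-zero $k_j$ are at least $\kappa=c\sigma^{r-3}$. Apply Theorem 1 ii) with $N$ replaced by a fixed power $N'$ of $N$, chosen to bound the quantities listed after (6) and to exceed $2N$ and $3N/\kappa$. This determines $a_2$ and $a_3$. Outside an event of probability $1/N'$, the error in $\mathbf W_t\mathbf A$ is at most $\sqrt3/N'$, while the non-zero entries of $\mathbf P$ have modulus at least $\kappa/\sqrt3$. This gives the stated inequality.

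The last claim follows from $\omega\ge\frac14$. □

## 4 Examples

The following are consequences of the theorems. No simulations are reported.

### 4.1 Example 1: Skewed Sources

For the skewed sources of [6], with A1 through A3, the gate can be omitted. The raw inputs $\mathbf z_t=\mathbf x(t)$ satisfy (S) after the signs of the sources are adjusted. With $m=n$, Theorem 1 gives complete separation, and each output converges to $E\{s_j^3\}s_j$ for a different $j$. Thus this network has no positive minimum of skewness, and its learning time is polynomial in the reciprocal of the smallest absolute skewness.

### 4.2 Example 2: Symmetric Sources

Mix a Laplace source, a uniform source, several Gaussian sources, and a source taking the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. All have zero skewness, and the first two have kurtoses of opposite signs. The last agrees with a Gaussian through its fifth moment and has sixth cumulant $-6$.

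The Main Theorem applies with $r=6$. For any $m\ge3$, three neurons extract the three non-Gaussian sources and the others fall silent. The network therefore also finds the number of non-Gaussian sources.

### 4.3 Example 3: Pattern Selectivity

In the classical BCM setting [3, 10], the input is one of $n$ linearly independent patterns, presented with probabilities $\pi_j>0$. Condition (S) holds with $\mathbf u=\mathbf e_j/\sqrt{\pi_j}$ on pattern $j$, and $k_j=\pi_j^{-1/2}$. By Theorem 1, $n$ neurons coupled through (2) and (3) become selective to $n$ different patterns with probability one. Each responds with $1/\pi_j$ to its own pattern and with zero to the others.

## 5 Conclusion

In this paper, one local learning algorithm with a quadratic nonlinearity was proved to separate arbitrary non-Gaussian sources from every initial state. Under a cumulant condition of any fixed order, it does so in polynomial time. The proof turns non-Gaussianity into skewness, identifies the stable equilibria, and controls both strict and degenerate saddles with one Lyapunov function.

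The result assumes temporally independent samples, noiseless sensors, finite 16th moments and a sufficiently large weight bound $R$. The polynomial exponents are large and were not optimized.

## References

[1] S. Amari, A. Cichocki, and H. H. Yang, "A new learning algorithm for blind signal separation," *Advances in Neural Information Processing Systems*, Vol. 8, 1996.

[2] Y. Bahroun, D. B. Chklovskii, and A. M. Sengupta, "A normative and biologically plausible algorithm for independent component analysis," arXiv:2111.08858, 2021.

[3] E. L. Bienenstock, L. N. Cooper, and P. W. Munro, "Theory for the development of neuron selectivity," *Journal of Neuroscience*, Vol. 2, pp. 32-48, 1982.

[4] C. S. Brito and W. Gerstner, "Correlation-invariant synaptic plasticity," arXiv:2105.10109, 2021.

[5] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. on Signal Processing*, Vol. 44, pp. 3017-3030, 1996.

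[6] S. Choi, R.-W. Liu, and A. Cichocki, "A spurious equilibria-free learning algorithm for the blind separation of non-zero skewness signals," *Neural Processing Letters*, Vol. 7, 1998.

[7] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, Vol. 36, pp. 287-314, 1994.

[8] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition," *Proc. COLT*, 2015.

[9] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," *Proc. STOC*, 2014.

[10] N. Intrator and L. N. Cooper, "Objective function formulation of the BCM theory of visual cortical plasticity," *Neural Networks*, Vol. 5, pp. 3-17, 1992.

[11] T. Isomura and T. Toyoizumi, "A local learning rule for independent component analysis," *Scientific Reports*, Vol. 6, 28073, 2016.

[12] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

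[13] C. Jutten and J. Herault, "Blind separation of sources, Part I: An adaptive algorithm based on neuromimetic architecture," *Signal Processing*, Vol. 24, pp. 1-10, 1991.

[14] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[16] M. Lawlor and S. Zucker, "An online algorithm for learning selectivity to mixture means," arXiv:1410.8580, 2014.

[17] D. Lipshutz and R. J. Lipshutz, "Global stability of a Hebbian/anti-Hebbian network for principal subspace learning," arXiv:2601.13170, 2026.

[18] O. Macchi and E. Moreau, "Self-adaptive source separation, Part I," *IEEE Trans. on Signal Processing*, Vol. 45, No. 4, 1997.

[19] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. on Signal Processing*, Vol. 50, pp. 1007-1016, 2002.

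[20] C. B. Papadias and A. J. Paulraj, "A constant modulus algorithm for multiuser signal separation in presence of delay spread using antenna arrays," *IEEE Signal Processing Letters*, Vol. 4, pp. 178-181, 1997.

[21] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, Vol. 80, pp. 897-902, 2000.
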